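# No Free Soup: The Price of Controllability in Multi-Objective Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Users weigh the objectives of a language model differently, and they expect the model to respond when they change a weight. Bone Soup (Xie et al., 2025) therefore evaluates a method both by its preference-weighted reward and by a controllability score, the fraction of preference pairs on which every reward moves in the direction of its own weight. We ask whether any method can do well on both. With two objectives there is no conflict. With $n$ objectives, the fraction of the optimal average reward that can be guaranteed at score $c\in(0,1)$ is $1-\sqrt c+\Theta(1/\sqrt{\ln n})$. Perfect controllability lowers the guarantee to $1/(\ln n+O(1))$ on average, and to $(1+o(1))(4/n)^{2/3}$ for the worst-served user. The impossibility results cover merging, prompting, decoding and retraining alike, and we give constructions that match them.

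## 1 Introduction

One user wants a short answer, another a complete one, and a third a cautious one. *Controllable multi-objective generation* (CMOG) serves them by exposing a weight for each objective at test time. Rewarded Soup (Ramé et al., 2023) uses these weights to interpolate specialized models. Bone Soup (Xie et al., 2025) improves on it by first training backbone models on combined rewards.

Xie et al. also define a controllability score and use it as a main metric, next to the weighted reward. They report it for two-objective trade-offs, where Bone Soup often scores 1.00, and they expect their approach to extend to more objectives. This raises a question about the metrics themselves: *how much reward must a method give up in order to be controllable?*

The answer does not depend on the quality of merging or training. With three objectives, even an oracle that returns the optimal model for every user can fail to be controllable. Our contributions are:

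- We determine the trade-off between reward and controllability, including the order of its second term (Theorem 1).
- We determine the price of perfect controllability for the average user and for the worst-served user, with sharp leading constants (Theorem 2).
- We give two constructions, **Threshold Soup** and **Anchored Soup**, that attain the trade-off and the worst-user guarantee.

## 2 Problem Formulation and Analyses

### 2.1 Problem Formulation

Consider rewards $r_1,\dots,r_n$ with values in $[0,1]$, each normalized to have maximum 1. The **reward set** $K\subseteq[0,1]^n$ consists of the attainable vectors of expected rewards. We assume that $K$ is compact and convex, since models can be mixed at random. We also assume that reward can be discarded: if $0\le y\le y'\in K$, then $y\in K$. Hence $K$ contains the unit vectors $e_k$ and the probability simplex $\Delta_n$.

A **method** is any measurable map $x:\Delta_n\to K$. A user with preference $\mu$ receives the testing reward $\langle\mu,x(\mu)\rangle$, while the oracle obtains

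$$h(\mu)=\max_{y\in K}\langle\mu,y\rangle .$$

Following Xie et al., set $A(\mu,\nu)=1$ if

$$\operatorname{sign}(\mu_k-\nu_k)=\operatorname{sign}\big(x_k(\mu)-x_k(\nu)\big)\quad\text{for all }k,$$

and $A(\mu,\nu)=0$ otherwise. For $\mu,\nu$ independent and uniform on $\Delta_n$, define

$$C(x)=\mathbb E\,A(\mu,\nu),\qquad \eta(x)=\frac{\mathbb E\langle\mu,x(\mu)\rangle}{\mathbb E\,h(\mu)},\qquad \rho(x)=\inf_\mu\frac{\langle\mu,x(\mu)\rangle}{h(\mu)}.$$

The **controllability** $C$ is their score, with the evaluation grid replaced by the uniform distribution. The **efficiency** $\eta$ is their Inner Product metric relative to the oracle, and $\rho$ is the **worst-user efficiency**.

A method is **perfectly controllable** if $A\equiv1$. Equivalently, $x_k(\mu)=\phi_k(\mu_k)$ for strictly increasing functions $\phi_k$. We study the best guarantee that holds on every reward set,

$$\eta_n(c)=\inf_K\ \sup\{\eta(x):C(x)\ge c\}.$$

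We define $\eta_n^{\rm perf}$ and $\rho_n^{\rm perf}$ in the same way, taking the supremum of $\eta$ or $\rho$ over perfectly controllable methods.

### 2.2 Problem Analyses

For $n=2$, controllability is free. Let $x$ be an oracle, let $\mu_1>\nu_1$, and put $\delta=x(\mu)-x(\nu)$. Optimality gives $\langle\mu,\delta\rangle\ge0\ge\langle\nu,\delta\rangle$, which implies $\delta_1\ge0\ge\delta_2$. So $(1-\varepsilon)x(\mu)+\varepsilon\mu$ is perfectly controllable and has $\rho\ge1-\varepsilon$. A third objective changes this.

**Example 1.** *Let $K=\{y\ge0:y_1+y_2+y_3\le1\}$. At the preference $(0.5,0.5,0)$, one of the first two rewards is at most $1/2$, say the first. A perfectly controllable method must then keep the first reward below $1/2$ at $(0.4,0.3,0.3)$. That user receives less than $0.35$, while the oracle gives $0.4$.*

There is a crude way to trade one metric for the other: serve a fraction $q$ of the users optimally, and give the rest any perfectly controllable method. For a suitable choice of those users, $\eta\ge q$ and $C\ge(1-q)^2$. Our main theorem shows that this is optimal in the limit and determines the order of the possible improvement.

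**Theorem 1.** *There are absolute constants $b_1,b_2>0$ such that the following hold for all large $n$.*

*(a) There is a reward set on which every method satisfies*
$$C(x)\le\big(1-\eta(x)\big)^2+\frac{b_1}{\sqrt{\ln n}}.$$

*(b) Every reward set admits a method with $C(x)\ge1-2n^{-2}$ and $\eta(x)\ge b_2/\sqrt{\ln n}$.*

*Moreover, for each fixed $c\in(0,1)$,*
$$\eta_n(c)=1-\sqrt c+\Theta\big(1/\sqrt{\ln n}\big).$$

*Proof.* See Appendix A.2.

For instance, a score of $0.98$ can limit every method to about 1% of the oracle's reward as $n\to\infty$. Perfect controllability costs more still.

**Theorem 2.** *(a) We have $1/\eta_n^{\rm perf}=\ln n+O(1)$.*

*(b) For every $n\ge32$,*
$$\Big(\frac4n\Big)^{2/3}-\frac{8}{3n}\ \le\ \rho_n^{\rm perf}\ \le\ \Big\lfloor (n/4)^{1/3}\Big\rfloor^{-2}.$$

*Proof.* See Appendix A.3.

One fixed model already has efficiency at least $1/(1+\ln n)$. In the worst case, perfect controllability therefore guarantees asymptotically no more average reward than ignoring the user.

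## 3 Threshold and Anchored Soups: The Proposed Approaches

### 3.1 Approach Overview

A controllable method must, in effect, set each reward by looking only at its own weight. The difficulty is that these separate choices must be attainable together. Threshold Soup makes them attainable for almost all users, and Anchored Soup for all users.

### 3.2 Threshold Soup

Put $L=\ln n$, and let $\mathcal T$ be the set of levels $\sqrt L,2\sqrt L,4\sqrt L,\dots$ that do not exceed $L$. For each $\tau\in\mathcal T$, set

$$p=e^{-\tau},\qquad \varepsilon=\frac{\tau}{40L}.$$

**Seeking the backbones.** For $S\in\{0,1\}^n$, let $y(S)\in K$ maximize $\langle S,y\rangle$. This is the reward vector of a backbone trained on $\sum_kS_kr_k$. Draw the $S_k$ independently from Bernoulli$(p)$, and let $a_k=\mathbb E[y_k(S)\mid S_k=1]$.

**Setting the thresholds.** Define the candidate

$$\phi^\tau_k(\mu)=w_k\,\mathbf 1\big[n\mu_k\ge\tau/2+1\big],\qquad w_k=e^{-6}\varepsilon\sqrt p\;a_k\,\mathbf 1[a_k\ge n^{-2}].\tag{1}$$

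Add the constant candidate $y(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Let $\phi$ be the candidate with the largest $\mathbb E\langle\mu,\phi(\mu)\rangle$.

**Serving a user.** Return $\frac12(\mu+\phi(\mu))$ if $\phi(\mu)\in K$, and return $\mu$ otherwise. We will show that for almost every user, some random mixture of the backbones dominates $\phi(\mu)$.

### 3.3 Anchored Soup

Put $\alpha=(4/n)^{2/3}$ and $\sigma=8/(3n)$. Choose one compromise model, the *anchor*, with reward vector

$$z\in\arg\min_{y\in K}\ \sum_k\Big[(\alpha-y_k/3)_+^3-(\sigma-y_k/3)_+^3\Big],\tag{2}$$

and return

$$x(\mu)=\tfrac23\mu+\tfrac13z.\tag{3}$$

This needs only the $n$ specialized models $\theta_k$ and the anchor $\theta_z$. If the rewards are concave in the parameters, the weight average $\frac23\sum_k\mu_k\theta_k+\frac13\theta_z$ earns at least (3) on every objective.

## 4 Related Work

Our results connect to the evaluation of CMOG, proper scoring rules, prophet inequalities and reverse hypercontractivity. Appendix A.1 discusses these connections and credits the ideas used in the proofs.

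## 5 Conclusions

The two goals of Bone Soup are compatible for two objectives and can conflict for three or more. We determined the size of this conflict and gave methods that match it. Beyond two objectives, a low controllability score need not indicate a poor method, so the score is best read alongside that of the oracle.

## 6 Limitations

(1) The bounds concern worst-case reward sets, and we have not measured the conflict on trained language models. (2) Theorem 1 is asymptotic, and its proof needs very large $n$. (3) The constructions assume access to $K$ and the ability to discard reward, and we make no claim about their computational cost. Removing these abilities can only hurt a method, so the impossibility results are unaffected.

## A Appendix

### A.1 Related Work

**Controllable generation.** The theorem of Xie et al. (2025) compares two merging rules on two isotropic quadratic rewards, and does not involve the controllability score. Later work measures controllability by rank correlations between weights and rewards (He et al., 2026; de las Heras Molins et al., 2026). We know of no earlier bound on the reward that controllability costs.

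**Scoring rules.** The closest mathematical result is classical. If $x_k(\mu)$ is read as the score of forecast $\mu$ on outcome $k$, then an oracle is a *proper* scoring rule and a perfectly controllable method is a *local* one. With three or more outcomes, only logarithmic rules are both (Shuford et al., 1966; Savage, 1971). This already shows that the two goals generally conflict. Our theorems quantify the conflict and allow both properties to hold only approximately.

**Prophet inequalities.** Fixed item thresholds also appear in non-adaptive prophet inequalities (Chawla et al., 2020), where they can lose a factor $\Omega(\log n/\log\log n)$ (Feldman et al., 2021). There, infeasible items are rejected on arrival, so the outcome for one item still depends on the others.

**Techniques.** Lemma 2 is a reverse hypercontractive estimate in the sense of Borell (1982) and Mossel et al. (2013), and its tensorization step is standard. We prove the version we need, whose admissible correlation grows with $\ln(1/p)$. The use of weak noise to isolate single-coordinate effects comes from Pisier's work on $K$-convexity (see Pisier, 1981). Sampling reference points and taking a union bound over their subsets follows property testing (Goldreich et al., 1998). The anchor (2) adapts the first-order argument behind the Nash (1950) bargaining solution.

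### A.2 The Proof of Theorem 1

Let $E=(E_1,\dots,E_n)$ have independent standard exponential entries, and write $|E|=\sum_kE_k$. Then $\mu=E/|E|$ is uniform on $\Delta_n$ and independent of $|E|$.

Extend $h$ to $v\ge0$ by the same formula. It is monotone, subadditive and homogeneous, with $h(v)\le|v|$. So $\bar h:=\mathbb Eh(\mu)=\mathbb Eh(E)/n$. The maximum of $m$ independent exponentials has mean $H_m=\sum_{i\le m}1/i$. Throughout this section, $n$ is sufficiently large.

#### A.2.1 Part (a)

**The reward set.** For $d\ge2$, put $D=2^d$. Take a rooted tree of depth $d$ in which each internal node has $D$ groups of $D$ children. It has $N=\sum_{l=1}^dD^{2l}$ non-root nodes.

Choose the largest $d$ with $N^7\le n$, so that $d=\Theta(\sqrt{\ln n})$. Take $T=\lfloor n/N\rfloor\ge N^6$ copies of the tree, and assign one objective to each non-root node. Fewer than $N$ objectives are left over, and $n\le2TN$.

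A *selection* is built downward from the roots by choosing exactly one child in each group of each selected internal node. Its reward vector equals $D^{-l}$ on the selected nodes of depth $l\ge1$, and 0 elsewhere. Let $K$ be the down-closed convex hull of these vectors and of $e_1,\dots,e_n$.

Selecting the child with the largest $E_v$ in each group gives

$$n\bar h\ge TdH_D\ge Td^2\ln2.\tag{4}$$

**Lemma 1.** *There are random variables $Z_k\in[0,D]$, each depending only on the entries of $E$ in its own tree and vanishing on leftover objectives, with two properties. First, $\langle Z,y\rangle\le2T$ for all $y\in K$. Second, for all measurable $\phi_k:[0,\infty)\to[0,1]$,*

$$\sum_k\mathbb E[E_k\phi_k(E_k)]\le6d\sum_k\mathbb E[Z_k\phi_k(E_k)]+T.\tag{5}$$

*Proof.* Put $s_v=\min(1,E_v/d)$. Call $v$ a *winner* if $E_v$ is strictly largest among the $D^2$ children of its parent. Define

$$Z_v=s_v\prod_{u}(1-s_u)+\frac Dd\,\mathbf 1[v\text{ is a winner}],$$

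where $u$ ranges over the strict non-root ancestors of $v$. Then $Z_v\le1+D/d\le D$.

Let $y$ come from a selection. In each tree, $y_v$ is the probability that a uniformly random downward path through selected nodes visits $v$. The first term of $Z$ sums to at most 1 along any path, by telescoping. Each step enters a winner with probability at most $1/D$, so the second term has expected sum at most 1. Hence $\langle Z,y\rangle\le2T$. Also $\langle Z,e_k\rangle\le D\le2T$, and the bound extends to $K$.

Next we show that

$$\mathbb E[Z_v\mid E_v=t]\ge\frac{\min(t,D)}{6d}.$$

For $t\le2d$, the first term contributes at least $\frac{t}{2d}(1-1/d)^{d-1}\ge\frac t{6d}$, because $\mathbb Es_u\le1/d$. For $t>2d$, the second term contributes at least $\frac Dd(1-D^2e^{-2d})\ge\frac D{2d}$.

Since $\mathbb E(E_v-D)_+=e^{-D}$, inequality (5) holds with error $ne^{-D}+N$. This is at most $T$, because $\ln N=O(d^2)$ while $D=2^d$. ∎

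Fix any method $x$. We first show that pairs with $A=1$ carry little reward.

**Step 1: building coordinatewise rules.** Draw $M=N^2$ further independent copies $F^1,\dots,F^M$ of $E$, and put $\nu^i=F^i/|F^i|$. For $I\subseteq\{1,\dots,M\}$, define

$$\phi_k^I(t)=\max\big(\{0\}\cup\{x_k(\nu^i):i\in I,\ F^i_k\le t\}\big),\qquad Y_I=\sum_kZ_k\phi_k^I(E_k).$$

Let $\bar Y_I=\mathbb E[Y_I\mid F^1,\dots,F^M]$. Consider the random set

$$J=\{i:A(\mu,\nu^i)=1,\ |F^i|\ge|E|\}.$$

If $i\in J$ and $F^i_k\le E_k$, then $\nu^i_k\le\mu_k$, and hence $x_k(\nu^i)\le x_k(\mu)$. So $\phi^J_k(E_k)\le x_k(\mu)$ for every $k$, and Lemma 1 gives $Y_J\le2T$.

Given the $F^i$, each $Y_I$ is a sum of $T$ independent variables in $[0,N^2]$, one for each tree. Hoeffding's lemma and the maximal inequality for $2^M$ sub-Gaussian variables give

$$\mathbb E\max_I(\bar Y_I-Y_I)\le N^2\sqrt{TM}=N^3\sqrt T\le T.$$

Therefore $\mathbb E\bar Y_J\le3T$.

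**Step 2: bounding the reward on agreeing pairs.** Let

$$\delta_k=\sup_{s\ge0}\Big|\frac1M\sum_iF^i_k\mathbf 1[F_k^i\ge s]-\int_s^\infty te^{-t}dt\Big|.$$

After symmetrization, the sums over $\{i:F_k^i\ge s\}$ are partial sums with independent signs, taken in sorted order. Doob's $L^2$ inequality then gives $\mathbb E\delta_k\le4\sqrt{2/M}\le6/N$.

Each $\phi^I_k$ is a nonnegative combination of indicators $\mathbf 1[t\ge s]$ with total weight at most 1. Also $x_k(\nu^i)\le\phi_k^J(F^i_k)$ for $i\in J$. Inequality (5) holds for every $\phi^I$, so

$$\frac1M\sum_{i\in J}\langle F^i,x(\nu^i)\rangle\le\sum_k\int_0^\infty t\phi_k^J(t)e^{-t}dt+\sum_k\delta_k\le6d\bar Y_J+T+\sum_k\delta_k.$$

The right side has expectation at most $18dT+13T$. Lengths are independent of directions, so the left side has expectation

$$\mathbb E\big[|F^1|\,\mathbf 1[|F^1|\ge|E|]\big]\cdot\mathbb E\big[A(\mu,\nu)\langle\nu,x(\nu)\rangle\big].$$

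The first factor is at least $n/2$. By (4),

$$\mathbb E\big[A(\mu,\nu)\langle\nu,x(\nu)\rangle\big]=O(\bar h/d).\tag{6}$$

**Step 3: the trade-off.** The function $h$ is 1-Lipschitz in each coordinate, so the Efron–Stein inequality gives $\operatorname{Var}h(E)\le n$. Also $|h(E)-nh(\mu)|\le\big||E|-n\big|$. With (4), these give

$$\mathbb E\big|h(\mu)/\bar h-1\big|\le2\sqrt n/T=o(1/d).$$

Put $u(\mu)=\langle\mu,x(\mu)\rangle/h(\mu)\in[0,1]$. Then $\mathbb Eu=\eta(x)+o(1/d)$, and (6) gives $\mathbb E[A(\mu,\nu)u(\nu)]=O(1/d)$. Pointwise,

$$A(\mu,\nu)\le(1-u(\mu))(1-u(\nu))+A(\mu,\nu)\big(u(\mu)+u(\nu)\big).$$

Taking expectations and using the symmetry of $A$ gives $C(x)\le(1-\eta(x))^2+O(1/d)$. ∎

#### A.2.2 Part (b)

Fix $\tau\in\mathcal T$, with $p$ and $\varepsilon$ as in Section 3.2. Let the pairs $(U_k,S_k)$ be independent, with $U_k\sim\text{Bernoulli}(\sqrt p)$ and

$$\Pr(S_k=1\mid U_k)=(1-\varepsilon)p+\varepsilon\sqrt p\,U_k.$$

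Then $S_k\sim\text{Bernoulli}(p)$. Write $\tilde f(U)=\mathbb E[f(S)\mid U]$.

**Lemma 2.** *If $f:\{0,1\}^n\to[0,1]$ has mean $a=\mathbb Ef(S)\ge n^{-2}$, then $\Pr(\tilde f(U)<e^{-6}a)\le n^{-4}$.*

*Proof.* Put $\gamma=1/(2L)$, and write $\|X\|_s=(\mathbb EX^s)^{1/s}$. We first show that every nonzero function $f\ge0$ of one bit satisfies

$$\|\tilde f(U)\|_{-L}\ge\|f(S)\|_{1-\gamma}.\tag{7}$$

Normalize $\mathbb Ef=1$. Write $f(0)=1-pu$ and $f(1)=t=1+(1-p)u\in[0,1/p]$. Then $\tilde f=1+X$, where $X=\varepsilon pu(U/\sqrt p-1)$ has mean zero.

Let $G(s)=\gamma+(1-\gamma)s-s^{1-\gamma}\ge0$. We have $G(1)=G'(1)=0$. Since $\gamma\tau\le1/2$, we also have $G''(s)\ge\gamma/(2s)$ on $(0,1/p]$. Moreover,

$$-\ln\|f\|_{1-\gamma}\ge1-\mathbb Ef^{1-\gamma}=\mathbb EG(f)\ge pG(t).$$

It therefore suffices to show that $-\ln\|\tilde f\|_{-L}\le pG(t)$.

*Case $t\ge p^{-1/4}$.* Here
$$G(t)\ge\tfrac\gamma2(t\ln t-t+1)\ge\gamma t\tau/10=2\varepsilon t.$$
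Also $0\le u\le t$, so $\tilde f\ge1-\varepsilon pt\ge e^{-2\varepsilon pt}$. The claim follows.

*Case $t<p^{-1/4}$.* Here
$$pG(t)\ge\tfrac\gamma4p^{5/4}(t-1)^2\ge\frac{p^{5/4}u^2}{16L}.$$
Also $|X|\le p^{1/4}\le1/L$ and $\mathbb EX^2\le p^{3/2}u^2$. Taylor's theorem gives
$$-\ln\|\tilde f\|_{-L}=\tfrac1L\ln\mathbb E(1+X)^{-L}=O(Lp^{3/2}u^2).$$
The claim follows because $L^2p^{1/4}\le L^2e^{-\sqrt L/4}\to0$.

By (7) and the reverse Hölder inequality, all nonnegative one-bit functions $f,g$ satisfy

$$\mathbb E[f(S)g(U)]\ge\|f(S)\|_{1-\gamma}\,\|g(U)\|_{L/(L+1)}.\tag{8}$$

This extends to $n$ bits by induction. Apply (8) to the last pair conditionally on the others, and apply the inductive hypothesis to the two resulting partial norms.

Now take $f$ as in the lemma. Since $f\le1$, we have $\|f\|_{1-\gamma}\ge a^{1+2\gamma}\ge e^{-2}a$. Let $g$ indicate the event $\tilde f<e^{-6}a$, and let $\pi$ be its probability. Then (8) gives $e^{-6}a\pi\ge e^{-2}a\,\pi^{1+1/L}$. Hence $\pi\le e^{-4L}=n^{-4}$. ∎

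**Feasibility.** Let $f_k(S)$ be the value of $y_k$ at $S$ with its $k$th bit set to 1. It has mean $a_k$ and does not depend on $S_k$. The bits of $S$ are independent given $U$, so

$$\mathbb E[y_k(S)\mid U]\ge\Pr(S_k=1\mid U)\,\tilde f_k(U)\ge\varepsilon\sqrt p\,U_k\tilde f_k(U).$$

The vector $\mathbb E[y(S)\mid U]$ lies in $K$ by convexity. By Lemma 2 and a union bound, it dominates $(w_kU_k)_k$ with probability at least $1-n^{-3}$.

Realize $U_k$ as $\mathbf 1[E_k\ge\tau/2]$. Except with probability $e^{-n/(2L^2)}$, we have $|E|\ge n(1-1/L)$. In that case $n\mu_k\ge\tau/2+1$ implies $U_k=1$. Hence

$$\Pr(\phi^\tau(\mu)\notin K)\le n^{-2}.\tag{9}$$

**Reward.** Let $V=n\,\mathbb E\langle\mu,\phi(\mu)\rangle$ for the best candidate $\phi$. The constant candidate gives $V\ge h(\mathbf 1)\ge1$.

Put $m_\tau=\mathbb Eh(S)=p\sum_ka_k$. For $0\le s\le L$, we have $\Pr(n\mu_k\ge s)=(1-s/n)^{n-1}\ge e^{-s}/2$. So (1) gives, for an absolute constant $b>0$,

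$$V\ge\frac\tau2\cdot\frac{\sqrt p}{2e}\sum_kw_k\ge b\,\frac{\tau^2}{L}\Big(m_\tau-\frac1n\Big).\tag{10}$$

Every $t\ge0$ satisfies

$$t\le\sqrt L+\sum_{\tau\in\mathcal T}\tau\mathbf 1[t\ge\tau]+(t-L)_+.$$

Apply this to each $E_k$. The vector $(\mathbf 1[E_k\ge\tau])_k$ has the law of $S$, and $\sum_k\mathbb E(E_k-L)_+=1$. Subadditivity of $h$ and (10) give

$$n\bar h\le\sqrt L\,h(\mathbf 1)+\sum_{\tau\in\mathcal T}\tau m_\tau+1\le\sqrt L\,V+\sum_{\tau\in\mathcal T}\Big(\frac{LV}{b\tau}+\frac\tau n\Big)+1=O(\sqrt L\,V).$$

By (9) and $\phi\le1$, Threshold Soup has average reward at least $(V-1/n)/(2n)$. Its efficiency is therefore at least $b_2/\sqrt L$. Outside a set of measure at most $n^{-2}$, each of its rewards is a strictly increasing function of its own weight. So $C\ge1-2n^{-2}$. ∎

#### A.2.3 The Trade-off Curve

On the reward set of part (a), $C(x)\ge c$ implies $\eta(x)\le1-\sqrt c+b_1/\sqrt{cL}$.

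Conversely, put $q=1-\sqrt c-n^{-2}$. Replace Threshold Soup by the oracle on a set of measure $q$ where the loss $h(\mu)-\langle\mu,x(\mu)\rangle$ is largest. The new method has $C\ge(1-q-n^{-2})^2=c$ and $1-\eta\le(1-q)(1-b_2/\sqrt L)$. Thus

$$\eta\ge1-\sqrt c+b_2\sqrt{c/L}-n^{-2}.\qquad∎$$

### A.3 The Proof of Theorem 2

#### A.3.1 Part (a)

**Guarantee.** We have $h(\mu)\le h(\mathbf 1)\max_k\mu_k$, so $\bar h\le h(\mathbf 1)H_n/n$. For $0<\varepsilon<1$, the method $(1-\varepsilon)y(\mathbf 1)+\varepsilon\mu$ is perfectly controllable and has average reward at least $(1-\varepsilon)h(\mathbf 1)/n$. Hence $\eta_n^{\rm perf}\ge1/H_n$.

**Impossibility.** Split the objectives into three groups whose sizes differ by at most one. Let $K$ consist of the vectors $y\ge0$ whose sum on each group is at most 1. Then $\bar h\ge3H_{\lfloor n/3\rfloor}/n$.

Let $x_k=\phi_k(\mu_k)$ be perfectly controllable. Take independent $\xi_k\sim\text{Beta}(2,n-1)$. This is the size-biased law of $\mu_k$, so

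$$\mathbb E[\mu_k\phi_k(\mu_k)]=\frac1n\mathbb E\phi_k(\xi_k).$$

Since $\mathbb E\xi_k^j\le(j+1)!/n^j$, we have $\mathbb Ee^{n\xi_k/3}\le9/4$. For each group $Q$, Markov's inequality gives

$$\Pr\Big(\sum_{k\in Q}\xi_k>1\Big)\le e^{-n/3}(9/4)^{\lceil n/3\rceil}=e^{-\Omega(n)}.$$

When the sum is at most 1, the values $(\xi_k)_{k\in Q}$ extend to a preference, which forces $\sum_{k\in Q}\phi_k(\xi_k)\le1$. The average reward is therefore at most $\frac3n(1+ne^{-\Omega(n)})$. Hence $1/\eta_n^{\rm perf}\ge H_{\lfloor n/3\rfloor}-o(1)$. ∎

#### A.3.2 Part (b)

**Guarantee.** Anchored Soup takes values in $K$ and is perfectly controllable. Put $\rho_0=\alpha-\sigma$. Then

$$\tfrac38n\sigma^2=\sigma,\qquad \tfrac49\alpha^3=\sigma^2,\qquad 0<\rho_0\le\tfrac16.$$

The last bound holds because $\rho_0=v^2-\frac23v^3$ with $v=(4/n)^{1/3}\le\frac12$.

Fix $\mu\in\Delta_n$ and $y\in K$. Using $\sum_k\mu_k=1$ and then maximizing each term over $\mu_k\ge0$,

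$$\begin{aligned}
\rho_0\langle\mu,y\rangle-\langle\mu,x(\mu)\rangle
&=-\sigma+\sum_k\Big[\mu_k(\rho_0y_k+\sigma-z_k/3)-\tfrac23\mu_k^2\Big]\\
&\le-\sigma+\tfrac38\sum_k(\rho_0y_k+\sigma-z_k/3)_+^2 .
\end{aligned}$$

It suffices to bound the last sum by $n\sigma^2$.

Let $g(t)=(\alpha-t/3)_+^2-(\sigma-t/3)_+^2$. By convexity in $y_k\in[0,1]$, the $k$th term is at most $(\sigma-z_k/3)_+^2+y_kg(z_k)$. First-order optimality in (2) gives $\sum_ky_kg(z_k)\le\sum_kz_kg(z_k)$. The sum is therefore at most $\sum_k\psi(z_k)$, where

$$\psi(t)=(1-t)(\sigma-t/3)_+^2+t(\alpha-t/3)_+^2.$$

For $t\ge3\sigma$, only the second term remains, and it is at most $\frac49\alpha^3=\sigma^2$. On $[0,3\sigma]$, the function $\psi$ is a quadratic with leading coefficient $\frac19-\frac23\rho_0\ge0$, and both endpoint values are at most $\sigma^2$. Thus $\psi\le\sigma^2$ on $[0,1]$, and $\rho(x)\ge\rho_0$.

**Impossibility.** Let $j=\lfloor(n/4)^{1/3}\rfloor\ge2$. Form $j^2$ blocks of $2j$ objectives, and call the remaining $m\ge2j^3$ objectives *singles*. Let

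$$K=\Big\{y\ge0:\ \sum_{\text{blocks }Q}\max_{k\in Q}y_k+\sum_{\text{singles }k}y_k\le1\Big\}.$$

Let $x_k=\phi_k(\mu_k)$ be perfectly controllable. Put $t=1/(2j^2)$ and $s=(1-1/j)/m$. Let $\Phi$ be the average of $\phi_k(t)$ over block objectives, and let $\Psi$ be the average of $\phi_k(s)$ over singles.

First consider a user who puts weight $t$ on one random member of each block, and weight $s$ on $j^2(j-1)$ random singles. These weights total at most $\frac12+\frac12$, and any remainder can be placed on an unused objective. Averaging the constraint $x(\mu)\in K$ over the random choices gives

$$j^2\Phi+j^2(j-1)\Psi\le1.\tag{11}$$

Next consider a user who puts weight $t$ on every member of one random block, and weight $s$ on every single. These weights sum to 1, and the oracle earns at least $1/j$. By (11), the method earns on average

$$\frac{\Phi+(j-1)\Psi}{j}\le\frac1{j^3}.$$

Some such user therefore receives at most a fraction $j^{-2}$ of the oracle's reward. ∎
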